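# Efficiency bounds and efficient doubly robust estimation with non-confounding covariates of unknown role

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational studies, some covariates are believed not to be confounders, although it is not known which of their features predict the outcome and which predict the treatment. Adjusting for the first kind reduces variance, and adjusting for the second increases it. Existing efficiency theory assumes that the two kinds have been told apart. We derive the efficiency bound for the average treatment effect (ATE) without this knowledge, under three meanings of non-confounding. The weakest says only that adjustment is valid both with and without the covariates. Even then, the bound can be smaller, by an arbitrarily large factor, than the variance of every weighted average of the two usual doubly robust (DR) estimators. We construct a DR estimator that attains the bound, and we characterize when the bound equals that of an oracle who knows the predictive features. The lower bound rests on submodels that transport the prognostic score while preserving its distribution exactly.

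## 1 Introduction

In observational studies, the confounders $X$ are usually accompanied by further covariates $W$ that are not needed for identification. Their effect on precision is understood when their role is known. Predictors of the outcome should be included, and instruments should be left out (Hahn, 2004). Given a causal graph, Rotnitzky and Smucler (2020) find the best adjustment set and the efficient influence function. Recent work treats other estimands (Okubo, 2026) and other independence or equality constraints (Chang et al., 2026; Nabi et al., 2026). Throughout this literature, the analyst names the variables that satisfy each restriction.

Luo et al. (2024) start from a weaker belief: the additional covariates may affect the treatment or the outcome, but do not confound them. Their theory then assumes that $W$ is independent of treatment given $X$. Under that assumption they show that including $W$ improves a variance-minimizing DR estimator of the type in Cao et al. (2009). They leave covariates that affect treatment for future work. This raises the question of what non-confounding is worth by itself.

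Two approaches are available when the role of $W$ is unknown. One combines estimators based on different valid adjustment sets, as Lu and White (2014) do for linear regression. The other learns a prognostic score (Hansen, 2008) and adjusts for it (Benkeser et al., 2020; Christgau and Hansen, 2024), which gives superefficiency in the unrestricted model. To our knowledge, it has not been determined whether the first approach is efficient, or whether non-confounding makes the second regular. General theory on overidentification (Chen and Santos, 2018) takes the tangent space as given. Here that space is the difficulty, because the restrictions concern the joint law of unknown regression functions.

We answer both questions by finding the efficiency bound and attaining it. Section 2 introduces the models. Section 3 gives the bounds and compares them with the usual variances. Section 4 presents the estimator, and Section 5 discusses limitations. Proofs are in the supplementary material.

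## 2 Set up

### 2.1 Notation and assumptions

We observe $n$ independent copies of $(X,W,Z,Y)$. The covariates take values in standard Borel spaces, $Z$ is binary, and $Y=Y_Z$ is real. The recorded $W$ may include imputed values and missingness indicators. The target is $\tau=E(Y_1-Y_0)$.

Write $e=\mathrm{pr}(Z=1\mid X,W)$, $e_1=e$ and $e_0=1-e$. Let $K_z$ be the conditional law of $Y$ given $(X,W)$ and $Z=z$, with mean $Q_z$, and put $K_zb=\int b\,dK_z$. We call $K=(K_0,K_1)$ the prognostic score. A bar denotes conditional expectation given $X$, and $v=\bar e(1-\bar e)$.

**Assumption 1.**

1. $Y_z\perp Z\mid X,W$ for $z=0,1$.
2. For some $c>0$, we have $c\le e\le1-c$ and $E(Y^2\mid X,Z)\le1/c$.
3. The laws $K_z$ have positive densities with respect to a fixed probability measure $\nu$.

Assumption 1 is in force throughout.

### 2.2 Non-confounding covariates

We consider three nested models, $\mathcal M_{\rm col}\supset\mathcal M_{\rm bal}\supset\mathcal M_{\rm ind}$.

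* **Collapsibility**, $\mathcal M_{\rm col}$: $E(K_zb\mid X,Z)=E(K_zb\mid X)$ for both $z$ and all bounded $b$. Equivalently, $Y_z\perp Z\mid X$ for each $z$, so that $X$ and $(X,W)$ are both valid adjustment sets (cf. Geng et al., 2002; Pearl and Paz, 2014).
* **Balance**, $\mathcal M_{\rm bal}$: $K\perp Z\mid X$. Equivalently, some function $S$ of $(X,W)$ satisfies $S\perp Z\mid X$ and $Y\perp W\mid X,S,Z$. This is the condition of Stone (1993) and Robins (1997), with $S$ unknown.
* **Independence**, $\mathcal M_{\rm ind}$: $K\perp e\mid X$. Equivalently, treatment and outcome depend on $W$ through two unknown features that are independent given $X$.

The setting of Luo et al. (2024) is the case $e=\bar e$, which belongs to all three models.

Put $H=(Z-\bar e)/v$ and

$$
\begin{aligned}
\varphi_X&=H(Y-\bar Q_Z)+\bar Q_1-\bar Q_0-\tau,\\
\varphi_W&=\frac{Z-e}{e(1-e)}(Y-Q_Z)+Q_1-Q_0-\tau,\\
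\varphi_{\rm or}&=H(Y-Q_Z)+Q_1-Q_0-\tau .
\end{aligned}
$$

Denote their variances by $\Sigma_X$, $\Sigma_W$ and $\Sigma_{\rm or}$. The first two are the bounds of Hahn (1998) for the adjustment sets $X$ and $(X,W)$. In $\mathcal M_{\rm bal}$, the third is the bound for an oracle who adjusts for $(X,S)$. We have $\varphi_X-\varphi_{\rm or}=Hm$, where

$$m=(1-\bar e)(Q_1-\bar Q_1)+\bar e(Q_0-\bar Q_0).$$

### 2.3 Regularity conditions

Let $\bullet$ stand for any of the three models. A *submodel* is a path $P_t\in\mathcal M_\bullet$ with $P_0=P$ that is differentiable in quadratic mean at zero and satisfies Assumption 1 with a common $c$. An estimator $T_n$ is *regular* if $\sqrt n\{T_n-\tau(P_{t/\sqrt n})\}$ has the same limit law under $P_{t/\sqrt n}$ for all submodels and all $t$.

Let $\kappa=E\{(e-\bar e)^2\mid X,K\}$. The next assumption concerns only the law $P$ at which the lower bound is evaluated.

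**Assumption 2.**

1. Some function $\zeta$ of $(X,W)$ is uniform on $(0,1)$ and independent of $(X,e,K)$.
2. Either $e=\bar e$ almost surely, or $\kappa$ is bounded away from zero.

The first condition says that $W$ has some continuous variation beyond the two scores. The second is not needed for $\mathcal M_{\rm ind}$.

## 3 Efficiency bounds with covariates of unknown role

### 3.1 General strategies

Call $G(K)=\chi(K_{z_1}b_1,\ldots,K_{z_d}b_d)$ *smooth* if $\chi$ is $C^1$ and the $b_l$ are bounded. Call it *linear* if $\chi$ is linear. Its gradient in $K_z$ is

$$\nabla_zG(y)=\sum_{l:z_l=z}\partial_l\chi\cdot\{b_l(y)-K_zb_l\}.$$

We write $\langle\cdot,\cdot\rangle_z$ and $\|\cdot\|_z$ for the inner product and norm of $L^2(K_z)$. For a function $F$ that also depends on $e$ and $X$, define

$$DF=F+(Z-e)\,\partial_eF+\nabla_ZF(Y)/e_Z,\tag{1}$$

where functions of $X$ are held fixed in the differentiation.

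Let $\mathcal F_{\rm ind}$ be the linear span of the functions

$$F=a(X)\{f(e)-\bar f\}\{G(K)-\bar G\},\tag{2}$$

with $a$ bounded, $f\in C^1$ and $G$ smooth. Requiring $f(e)=e$ defines $\mathcal F_{\rm bal}$. Requiring in addition that $G$ be linear defines $\mathcal F_{\rm col}$.

Fix countable algebras that generate the Borel sets for $X$ and for $Y$. Call (2) *elementary* if $a$ is an indicator from the first algebra, $f$ is a power of $e$, and $G$ is a product of factors $K_z(B)$ with $B$ from the second. Its *degree* is the total number of factors in $f$ and $G$.

**Lemma 1.** *Let $P\in\mathcal M_\bullet$, and let $F\in\mathcal F_\bullet$ be elementary of degree $d$. In $DF$, replace $e$, the $K_z(B)$, $\bar f$ and $\bar G$ by $[0,1]$-valued functions of the same arguments, each with $L^2(P)$ error at most $\delta$. Suppose that the replacement for $e$ lies in $[c,1-c]$. Then the resulting function has mean at most $Cd^2\delta^2$ in absolute value, where $C$ depends only on $c$.*

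Thus each such $DF$ is a control variate that is insensitive to its nuisance functions. Our main result says that these control variates exhaust the information in non-confounding. Let $\Lambda_\bullet$ be the closure of $D\mathcal F_\bullet$ in $L^2(P)$. Let $\varphi_\bullet$ be the projection of $\varphi_X$ on $\Lambda_\bullet^\perp$, and put

$$\Sigma_\bullet=E\varphi_\bullet^2=\inf_{F\in\mathcal F_\bullet}E(\varphi_X-DF)^2 .$$

**Theorem 1.** *Let $P\in\mathcal M_\bullet$. Along every submodel with score $g$, we have $\tau(P_t)=\tau+tE(\varphi_\bullet g)+o(t)$. Under Assumption 2, the following also hold.*

1. *The limit law of every regular estimator is a convolution of $N(0,\Sigma_\bullet)$ with another law.*
2. *Every sequence of estimators satisfies*
$$\sup_{\mathcal I}\ \liminf_{n\to\infty}\ \max_{(P_t)\in\mathcal I}\ nE_{P_{1/\sqrt n}}\{T_n-\tau(P_{1/\sqrt n})\}^2\ge\Sigma_\bullet,$$
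*where $\mathcal I$ ranges over finite sets of submodels.*

In the two smaller models, tilting the law while holding the predictive feature fixed yields only the oracle bound. The least favorable submodels must also change which feature is predictive, while satisfying infinitely many nonlinear constraints exactly. Lemma S1 supplies such submodels. The freedom they use is akin to the nonuniqueness of nonlinear independent components (Hyvärinen and Pajunen, 1999).

### 3.2 Comparative analysis

Let $\mathcal G_{\rm bal}$ consist of finite sums of terms $a(X)(G-\bar G)$, with $a$ bounded and $G$ smooth. Define $\mathcal G_{\rm col}$ in the same way with $G$ linear. The strength of the instruments within $W$ is measured by

$$\lambda_z=E\{(e-\bar e)^2/e_z\mid X,K\}/v .$$

**Theorem 2.** *For $P\in\mathcal M_{\rm col}$, we have $\Sigma_{\rm col}\le\min(\Sigma_X,\Sigma_W)$. For $P\in\mathcal M_{\rm bal}$ and $\bullet\in\{{\rm col},{\rm bal}\}$,*

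$$\Sigma_\bullet=\Sigma_{\rm or}+\inf_{G\in\mathcal G_\bullet}E\left[\frac{(m-G)^2+\lambda_0\|\nabla_0G\|_0^2+\lambda_1\|\nabla_1G\|_1^2}{v}\right].\tag{3}$$

*In particular, with $\Delta_X=\Sigma_X-\Sigma_{\rm or}$, $\Delta_W=\Sigma_W-\Sigma_{\rm or}$ and $0/0=0$,*

$$\Sigma_{\rm or}\le\Sigma_{\rm bal}\le\Sigma_{\rm col}\le\Sigma_{\rm or}+\frac{\Delta_X\Delta_W}{\Delta_X+\Delta_W}.\tag{4}$$

*If $P\in\mathcal M_{\rm ind}$ and $E\{e(1-e)\mid X\}\ge\rho_0>0$, then*

$$\Sigma_{\rm or}\le\Sigma_{\rm ind}\le\min(\Sigma_{\rm bal},\ \Sigma_{\rm or}/\rho_0).\tag{5}$$

Formula (3) is a smoothing problem. Omitting $W$ corresponds to $G=0$, and adjusting for it corresponds to $G=m$. The efficient procedure smooths $m$, with a roughness penalty set by the strength of the instruments.

By (4), both usual choices are inefficient unless one of them already matches the oracle. When $e=\bar e$, all three bounds equal $\Sigma_W$, so weakening the assumption of Luo et al. (2024) costs nothing where that assumption holds. By (5), the loss relative to the oracle under independence is controlled by average overlap, however extreme some propensity scores are.

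We next determine when there is no loss. Call $m$ *flat* if some $G_n\in\mathcal G_{\rm bal}$ satisfy

$$E(G_n-m)^2+\sum_zE\|\nabla_zG_n\|_z^2\to0 .$$

**Theorem 3.** *Let $P\in\mathcal M_{\rm bal}$, with $\kappa$ bounded away from zero.*

1. *$\Sigma_{\rm col}=\Sigma_{\rm or}$ if and only if $m=0$.*
2. *$\Sigma_{\rm bal}=\Sigma_{\rm or}$ if and only if $m$ is flat. The same criterion holds for $\Sigma_{\rm ind}$ when $P\in\mathcal M_{\rm ind}$.*
3. *If the law of $m$ given $X$ is almost surely singular with respect to Lebesgue measure, for example discrete, then $m$ is flat.*
4. *Suppose that $K=K(X,S)$ for a Euclidean vector $S$. Suppose that, for $x$ in a set of positive probability, there is a ball on which $S$ has a conditional density bounded away from zero, $m$ is not almost everywhere constant, and the maps $s\mapsto(dK_z/d\nu)^{1/2}\in L^2(\nu)$ are $C^1$ with bounded derivatives. Then $m$ is not flat.*

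Under Assumption 2 and the conditions of part 4, an estimator with limit law $N(0,\Sigma_{\rm or})$ is therefore irregular. This remains so even if $W$ is known to consist of an instrument and an independent predictor.

**Example 1.** Let $X$ be empty, and let $W=(I,S,\zeta)$ have independent components. Let $e=e(I)$ be nonconstant, with a law symmetric about $1/2$. Let $Y=\tau Z+S+\epsilon$, where $\epsilon$ is independent standard normal noise and $S$ has mean zero and variance $\sigma^2>0$. Put $\eta=E[1/\{4e(1-e)\}]-1$. Then

$$\Sigma_{\rm or}=4,\qquad\Sigma_X=4(1+\sigma^2),\qquad\Sigma_W=4(1+\eta),$$

$$\Sigma_{\rm bal}=4+4\inf_\chi E\left[\{S-\chi(S)\}^2+\eta\,\chi'(S)^2\right],\tag{6}$$

where $\chi$ ranges over $C^1$ functions with bounded derivative. The best weighted average of the two usual estimators has variance $\Sigma_{\rm av}=4+4\sigma^2\eta/(\sigma^2+\eta)$. It is efficient in $\mathcal M_{\rm bal}$ if and only if $S$ is normal. Each of the ratios

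$$\Sigma_{\rm av}/\Sigma_{\rm col},\qquad\Sigma_{\rm col}/\Sigma_{\rm bal},\qquad\Sigma_{\rm bal}/\Sigma_{\rm ind}$$

is unbounded over this family. Section S6 verifies these claims.

## 4 Efficient DR estimators

Enumerate the elementary members of $\mathcal F_\bullet$ as $F_1,F_2,\ldots$, with $F_j$ of degree at most $j+1$. Put $\Psi=(DF_1,\ldots,DF_J)^{\rm T}$. Estimate the regressions in $\Psi$ and in $\varphi_X+\tau$ by two-fold cross-fitting (Chernozhukov et al., 2018). Keep the fitted propensity scores bounded away from zero and one, the fitted $\bar Q_z$ bounded, and all other fits in $[0,1]$. Call the results $\hat\Psi$ and $\hat\varphi$. With $\mathbb P_n$ the sample mean, $\hat\tau_X=\mathbb P_n\hat\varphi$ is the usual DR estimator that omits $W$.

Following the variance-minimization principle of Cao et al. (2009) and Luo et al. (2024), let $\hat\beta$ minimize the sample variance of $\hat\varphi-\beta^{\rm T}\hat\Psi$ over $\|\beta\|_1\le J$. Let $\hat\Sigma$ be the minimum, and define

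$$\hat\tau=\hat\tau_X-\left[\hat\beta^{\rm T}\mathbb P_n\hat\Psi\right]_n,$$

where $[\cdot]_n$ denotes truncation to $[-n^{-1/4},n^{-1/4}]$.

**Theorem 4.** *Let $P\in\mathcal M_\bullet$, $J\to\infty$ and $J=n^{o(1)}$. Suppose that the largest $L^2(P)$ error of the fitted regressions is $O_p(n^{-1/4-\varepsilon})$ for some $\varepsilon>0$. Then*

$$\sqrt n(\hat\tau-\tau)=\sqrt n\,\mathbb P_n\varphi_\bullet+o_p(1).$$

*Hence $\hat\tau$ is regular with limit $N(0,\Sigma_\bullet)$. Moreover, $\hat\Sigma\to\Sigma_\bullet$ in probability.*

Because of the truncation, $\hat\tau$ is consistent whenever $\hat\tau_X$ is. It keeps the double robustness of $\hat\tau_X$ even if every model involving $W$ is wrong.

## 5 Discussion

Non-confounding carries information that is not recovered by including the covariates, omitting them, or averaging the two answers. Theorems 1 and 4 determine this information and show how to use it without classifying the covariates.

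The results are asymptotic and local. As in other nonparametric efficiency bounds, the submodels need not be smooth in $W$, whereas attainment requires regression rates. The lower bound uses Assumption 2, and we have not shown that it holds without it. It also allows the predictive feature to be any function of $W$; knowing that this feature is a subset of the coordinates gives a smaller model. The choice of control variates in small samples remains to be studied.

# Supplementary Material

Write $\tilde O=(X,e,K,Z,Y)$. All influence functions and control variates above are functions of $\tilde O$. Under Assumption 2, $\zeta$ is independent of $\tilde O$. When $\kappa$ is bounded away from zero, we decrease $c$ so that $\kappa\ge c$.

## S1 Preliminaries and the proof of Lemma 1

### S1.1 Approximation

Every bounded $b$ is a bounded $\nu$-almost everywhere limit of simple functions over the chosen algebra. The same holds for $a(X)$ under $P$. Polynomials are dense in $C^1$ on compact cubes. By dominated convergence, the $DF$ with $F$ elementary therefore span a dense subspace of $\Lambda_\bullet$.

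The same argument gives a sequence $G^{(1)}=0,G^{(2)},\ldots$ in $\mathcal G_\bullet$ that, together with its gradients, is dense in $L^2$ conditionally on almost every $x$. Choose for each $x$ the best of the first $N$ members, and let $N\to\infty$. This yields the following fact.

**Fact S1.** *A square-integrable triple that can be approximated in $L^2$ by triples $(G,\nabla_0G,\nabla_1G)$, $G\in\mathcal G_\bullet$, conditionally on almost every $x$ can be so approximated unconditionally.*

Truncating $y$ shows that $Q_0$ and $Q_1$ may be used as arguments of $\chi$ without changing these closures, provided that $\chi$ has bounded derivatives. We do so below.

### S1.2 Three identities

For $G\in\mathcal G_{\rm bal}$, definition (1) gives

$$D\{(e-\bar e)G\}=(Z-\bar e)G+(e-\bar e)\nabla_ZG/e_Z,\tag{S1}$$

and hence

$$\varphi_X-D\{(e-\bar e)G/v\}=\varphi_{\rm or}+H(m-G)-\frac{e-\bar e}{v\,e_Z}\nabla_ZG.\tag{S2}$$

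At $G=m$ the right side equals $\varphi_W$. Thus $\varphi_W\in\varphi_X+\Lambda_{\rm col}$.

Now let $P\in\mathcal M_\bullet$ with $\bullet\in\{{\rm bal},{\rm ind}\}$. For $F\in\mathcal F_\bullet$ of the form (2),

$$E(\varphi_{\rm or}DF)=E\{(Q_1-Q_0-\tau)F\}+\sum_zE\{(z-\bar e)\langle y,\nabla_zF\rangle_z/v\}=0,\tag{S3}$$

because $E(f-\bar f\mid X,K)=0$. Also $E(\varphi_{\rm or}Hm)=0$, because $E(H\mid X,K)=0$.

### S1.3 The proof of Lemma 1

Use tildes for the replacements. Regard $F^*=a(f-\tilde{\bar f})(G-\tilde{\bar G})$ as a function of its $d$ factors. Its first and second partial derivatives are bounded by one on $[0,1]^d$.

The conditional mean of the modified $DF$ given $(X,W)$ is the first-order Taylor polynomial of $F^*$ about the replacements, evaluated at the true factors, except that the terms in $K_z(B)$ are multiplied by $e_z/\tilde e_z$. These multipliers change the mean by at most $d\delta^2/c$. The Taylor remainder contributes at most $d^2\delta^2/2$. Finally, $\mathrm{cov}(f,G\mid X)=0$ in $\mathcal M_\bullet$, so

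$$|EF^*|=\big|E\{a(\bar f-\tilde{\bar f})(\bar G-\tilde{\bar G})\}\big|\le\delta^2.\qquad\square$$

## S2 A transport lemma

The next lemma turns a perturbation that preserves the law of a random measure to first order into one that preserves it exactly. The smoothing step is borrowed from the theory of the continuity equation (Ambrosio et al., 2008, Chapter 8). The combination of transport and reweighting is that of Liero et al. (2018).

**Lemma S1.** *Let $\theta$ be a random probability measure on a standard Borel space, with positive density $p$ relative to a probability measure $\nu_0$. Let $g=g(X,\theta,\cdot)$ satisfy $E\int g^2d\theta<\infty$, and put $h=\int g\,d\theta$. Suppose that, for every finite partition $(B_l)$ and every $\chi\in C^1$ evaluated at $(\theta(B_l))_l$,*

$$E\Big\{h\chi+\sum_l\partial_l\chi\int_{B_l}(g-h)\,d\theta\ \Big|\ X\Big\}=0.\tag{S4}$$

*Let $\zeta$ be uniform and independent of $(X,\theta)$. Then there are weights $\omega_t>0$ and probability measures $\theta_t$ with densities $p_t$, all functions of $(X,\theta,\zeta)$, such that*

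$$E\{\omega_t\psi(\theta_t)\mid X\}=E\{\psi(\theta)\mid X\}\quad\text{for all bounded }\psi,\tag{S5}$$

$$E\int\big\{(\omega_tp_t)^{1/2}-p^{1/2}-\tfrac t2\,gp^{1/2}\big\}^2d\nu_0=o(t^2).\tag{S6}$$

*Proof.* Put $R=p^{1/2}$ and $\dot R=gR/2$, which are random elements of $L^2(\nu_0)$. Write $\|\cdot\|_*$ for the root mean squared norm of a random element.

*Step 1: finite dimensions.* Take increasing finite partitions that generate the σ-field, and discard null cells. For a partition with $d$ cells, identify the step functions with $\mathbb R^d$ through the orthonormal basis $1_{B_l}/\nu_0(B_l)^{1/2}$. Let $R^d$ have coordinates $\theta(B_l)^{1/2}$. Put $\dot R^d=g^dR^d/2$, where $g^d$ is the $\theta$-average of $g$ on each cell.

By martingale convergence, $R^d\to R$ and $\dot R^d\to\dot R$ almost everywhere. Their norms do not exceed those of their limits. They therefore converge in $L^2(\nu_0)$, and in $\|\cdot\|_*$ by dominated convergence.

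Apply (S4) to functions of $\{\theta(B_l)+\delta\}^{1/2}$ and let $\delta\downarrow0$. The Cauchy–Schwarz inequality provides domination. With $u=\dot R^d-hR^d/2$, we obtain

$$E\{h\chi(R^d)+u\cdot\nabla\chi(R^d)\mid X\}=0.\tag{S7}$$

By separability, outside one null set of $x$ this holds for all $\chi\in C^1$.

*Step 2: an exactly invariant flow.* Use $\zeta$ to draw $N$ with density $k(a)\propto\exp\{-(1+|a|^2/\varepsilon^2)^{1/2}\}$ on $\mathbb R^d$, and put $U_0=R^d+N$. Note that $u+hU_0/2=\dot R^d+hN/2$. We may therefore choose $d$ and then $\varepsilon$, depending on $t$, so that

$$\|U_0-R\|_*\le t^2,\qquad\|u+hU_0/2-\dot R\|_*\le t^2.\tag{S8}$$

Given $X=x$, let $q(a)=E\{k(a-R^d)\mid x\}$ be the density of $U_0$. Let $h^\circ(a)$ and $u^\circ(a)$ be the conditional means of $h$ and $u$ given $X=x$ and $U_0=a$. Since $|R^d|=1$ and $|\nabla k|\le k/\varepsilon$, both are bounded $C^1$ functions with bounded derivatives. Taking $\chi=k(a-\cdot)$ in (S7) gives

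$$\operatorname{div}(qu^\circ)=qh^\circ .$$

Solve $dU_s/ds=u^\circ(U_s)$, and put $\omega_s=\exp\int_0^sh^\circ(U_r)\,dr$. The flow exists for all $s$, and Picard iteration shows that it is measurable in $x$. Liouville's formula gives $q(U_s)\det(\partial U_s/\partial U_0)=\omega_sq(U_0)$. By a change of variables, for every nonnegative $\psi$,

$$E\{\omega_s\psi(U_s)\mid X\}=E\{\psi(U_0)\mid X\}.\tag{S9}$$

Using further independent digits of $\zeta$, draw $\theta_t$ from the conditional law of $\theta$ given $(X,U_0)$, evaluated at $(X,U_t)$. By (S9), the $\omega_t$-weighted law of $(X,U_t,\theta_t)$ is the law of $(X,U_0,\theta)$. This proves (S5). It also gives

$$\|\omega_t^{1/2}(p_t^{1/2}-U_t)\|_*=\|R-U_0\|_*\le t^2.\tag{S10}$$

*Step 3: the derivative.* Let $\xi_s=\omega_s^{1/2}U_s$. Then $\dot\xi_s=\omega_s^{1/2}V(X,U_s)$, where $V(X,U_0)=E(u+hU_0/2\mid X,U_0)$. By (S8) and (S9), the $s$-derivatives of $\xi_s$ and $\omega_s^{1/2}$ are bounded in mean square, uniformly in $s$ and small $t$. Hence, as $t\to0$ and uniformly in $|s|\le|t|$, we have $\omega_s^{1/2}\to1$ in mean square and $U_s\to R$ in probability.

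Fix $\delta>0$. Since $\dot R$ is a function of $(X,R)$, there is a bounded map $b$, uniformly Lipschitz in its second argument, with $\|b(X,R)-\dot R\|_*\le\delta$. By (S9), Jensen's inequality and (S8),

$$\|\omega_s^{1/2}(V-b)(X,U_s)\|_*=\|(V-b)(X,U_0)\|_*\le\delta+O(t^2).$$

Also $\|\omega_s^{1/2}b(X,U_s)-b(X,R)\|_*\to0$ uniformly in $|s|\le|t|$. Thus $\sup_{|s|\le|t|}\|\dot\xi_s-\dot R\|_*\le2\delta+o(1)$. Integrating and letting $\delta\downarrow0$ gives $\|\xi_t-U_0-t\dot R\|_*=o(t)$. Together with (S8) and (S10), this proves (S6). $\square$

## S3 The proof of Theorem 1

### S3.1 The derivative of $\tau$

Let $P_t$ be a submodel with score $g$. Suppose that $\xi$ has bounded conditional second moment given a variable $T$ under $P$ and $P_t$. Put $\delta_t=E_t(\xi\mid T)-E(\xi\mid T)$, using bounded versions. The Hellinger distance between $P_t$ and $P$ is $O(t)$, so

$$E_t\delta_t^2=(E_t-E)[\delta_t\{\xi-E(\xi\mid T)\}]\le C|t|\{(E_t\delta_t^2)^{1/2}+(E\delta_t^2)^{1/2}\},$$

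and $(E\delta_t^2)^{1/2}\le(E_t\delta_t^2)^{1/2}+C|t|$. Therefore $E_t\delta_t^2=O(t^2)$.

It follows that $e$, $K_z(B)$, $\bar e$ and $\bar Q_z$ change by $O(t)$ in $L^2(P_t)$. So do $\bar f$ and $\bar G$, by the triangle inequality. Lemma 1, applied under $P_t$, gives $E_tDF=O(t^2)$ for elementary $F$. The usual product formula for the DR bias gives $E_t\varphi_X=\tau(P_t)-\tau+O(t^2)$.

Any $\psi$ with bounded second moments along the path satisfies $E_t\psi=E\psi+tE(\psi g)+o(t)$. Hence $g\perp\Lambda_\bullet$, and the derivative of $\tau$ is $E(\varphi_Xg)=E(\varphi_\bullet g)$.

### S3.2 Reduction to mean scores

Consider submodels for which $dP_t/dP=\ell_t(\tilde O,\zeta)$. If such a submodel has score $g$, call $g^\circ=E(g\mid\tilde O)$ its *mean score*. We show that the two lower bounds follow if $\varphi_\bullet$ is an $L^2$ limit of mean scores. We may assume that $\Sigma_\bullet>0$.

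Split the digits of $\zeta$ into independent uniform variables $\zeta_1,\zeta_2,\ldots$. Each $\ell_t(\tilde O,\zeta_j)$ defines a submodel $P_{j,t}$. Their scores satisfy $E(g_jg_l)=E(g_jg^\circ)=E(g^\circ)^2$ for $j\ne l$. Along each of them, $\tau$ has derivative $\dot\tau=E(\varphi_\bullet g^\circ)$. Let $P_t^\circ$ have density proportional to $(1+tg^\circ/2)^2$ relative to $P$. This path has score $g^\circ$, although it need not lie in the model.

At parameter $t/\sqrt n$, the likelihood ratios of the $n$-fold products converge jointly to lognormal variables $L_1,\ldots,L_N,L^\circ$ with mean one. They are therefore uniformly integrable. Direct calculation gives

$$E\Big(N^{-1}\sum_{j\le N}L_j-L^\circ\Big)^2=\frac{\exp(t^2Eg^2)-\exp\{t^2E(g^\circ)^2\}}N .$$

Thus the total variation distance between $N^{-1}\sum_jP_{j,t/\sqrt n}^n$ and $(P^\circ_{t/\sqrt n})^n$ has limit superior $O(N^{-1/2})$.

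A regular estimator is consequently regular for the parameter $\tau+t\dot\tau$ in the family $P_t^\circ$. For the loss $\min(x^2,M)$, the local minimax risk in $\mathcal M_\bullet$ is likewise at least the risk in that family.

The parametric convolution and local asymptotic minimax theorems (van der Vaart, 1998, Theorems 8.8 and 8.11) now apply. With $s^2=\dot\tau^2/E(g^\circ)^2$, they give $N(0,s^2)$ as a convolution factor, and its expected loss as a lower bound. Let $M\to\infty$ and $g^\circ\to\varphi_\bullet$, so that $s^2\to\Sigma_\bullet$. The convolution statement passes to the limit by Lévy's continuity theorem.

It remains to approximate $\varphi_\bullet$ by mean scores in each model.

### S3.3 The independence model

Write

$$\varphi_{\rm ind}=h+\frac{Z-e}{e(1-e)}\,k+u_Z(Y),$$

where $h$, $k$ and $u_z$ depend on $(X,e,K)$, and $K_zu_z=0$. Define

$$L(F)=E(\varphi_{\rm ind}DF\mid X)=E\Big\{hF+k\,\partial_eF+\sum_z\langle u_z,\nabla_zF\rangle_z\ \Big|\ X\Big\}.$$

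Orthogonality to $\Lambda_{\rm ind}$ gives $L(fG)=\bar GL(f)+\bar fL(G)-\bar f\bar GL(1)$. Put

$$s_1=E(h\mid X,e)+\frac{Z-e}{e(1-e)}E(k\mid X,e),\qquad s_2=E(h\mid X,K)-\bar h .$$

Let $s_3=u^\circ_Z(Y)$, where $u_z^\circ$ is obtained by integrating $e$ out of $u_z$ against its law given $X$. Independence of $e$ and $K$ gives

$$E\{s_1D(fG)\mid X\}=\bar GL(f),\qquad E\{(s_2+s_3)D(fG)\mid X\}=\bar f\{L(G)-\bar GL(1)\}.$$

Hence $g=\varphi_{\rm ind}-s_1-s_2-s_3$ satisfies $E(gDF\mid X)=0$ for all products $F=fG$. By polynomial approximation, the same holds for every $C^1$ function of $e$ and finitely many $K_zb$.

Let $\theta$ be the law of $(Z,Y)$ given $(X,W)$. For $F=\chi\{(\theta(B_l))_l\}$, the chain rule gives $DF=\chi+\sum_l\partial_l\chi\,\{1_{B_l}-\theta(B_l)\}$. So (S4) holds. Reweight $(X,W)$ by $\omega_t$ and draw $(Z,Y)$ from $\theta_t$. By (S6), this path has score $g$. By (S5), the vector $\tilde O_t=(X,e_t,K_t,Z,Y)$ formed from the new scores has, under the new law, the law that $\tilde O$ has under $P$. In particular, the path lies in $\mathcal M_{\rm ind}$.

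Approximate each $s_j$ by a bounded $s_j'$ of the same arguments, with $Es_1'=0$, $E(s_2'\mid X)=0$ and $E(s_3'\mid X,K,Z)=0$. Multiply the density of the path by $\prod_j\{1+ts_j'(\tilde O_t)\}$. This reweights the laws of $e_t$ and $K_t$ given $X$ separately. It replaces $e_t$ by a function of $(X,e_t)$, and $K_t$ by a function of $(X,K_t)$. Independence is therefore preserved.

Under $P$, the vector $\tilde O_t$ converges to $\tilde O$ in probability, and its law converges in total variation. Approximation by continuous functions gives $s_j'(\tilde O_t)\to s_j'(\tilde O)$ in probability. The resulting submodel thus has score $g+s_1'+s_2'+s_3'$, which is arbitrarily close to $\varphi_{\rm ind}$.

If $e=\bar e$, then $\varphi_W=\varphi_{\rm or}$, and (S2) and (S3) show that all three $\varphi_\bullet$ equal $\varphi_{\rm or}$. The submodels just constructed then serve for all three models. In Sections S3.4 and S3.5 we may therefore assume that $\kappa\ge c$.

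### S3.4 The balance model

Let $\mathcal T$ be the closure of the set of mean scores of submodels of $\mathcal M_{\rm bal}$ that fix the law of $(X,Z)$. This is a linear space. Indeed, $t$ can be rescaled, and two submodels can be mixed by letting the first digit of $\zeta$ choose between them. Mixing averages the laws of $(X,Z,K_t)$. It preserves balance because the law of $(X,Z)$ is common.

The space $\mathcal T$ contains the following functions. In each case it is enough to treat bounded functions.

(a) Any $a(X,K)$ with $\bar a=0$. Use the density $1+ta$.

(b) Any $\alpha(X,e,K,Z)$ with $E(\alpha\mid X,K,Z)=0$. The density $1+t\alpha$ changes neither $K$ nor the law of $(X,K,Z)$.

(c) Any $\gamma(X,K,Z,Y)$ with $E(\gamma\mid X,K,Z)=0$, and its product with any bounded $\xi(X,e,K)$ such that $E\{(e-\bar e)\xi\mid X,K\}=0$. Take $A=\{\zeta\le1/2+\varepsilon\xi\}$ with $\varepsilon$ small, and use the density $1+t1_A\gamma$. The new prognostic score is a function of $(X,K,1_A)$, and $(K,1_A)\perp Z\mid X$. The mean score is $(1/2+\varepsilon\xi)\gamma$. Taking also $\varepsilon=0$ and using linearity gives both claims.

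By (S2) and $\lambda_z\ge c$, passage to the limit along a minimizing sequence gives

$$\varphi_{\rm bal}-\varphi_{\rm or}=Hh-\frac{e-\bar e}{v\,e_Z}\Gamma_Z(Y).$$

Here $h$ and $\Gamma_z$ are square integrable, depend on the covariates only through $(X,K)$, and satisfy $\bar h=0$ and $K_z\Gamma_z=0$. By (S3), this difference is orthogonal to $\Lambda_{\rm bal}$. By (S1), this means that for every smooth $G$,

$$E\Big\{hG-\sum_z\lambda_z\langle\Gamma_z,\nabla_zG\rangle_z\ \Big|\ X\Big\}=0 .$$

This is (S4) for $\theta=\frac12\sum_z\delta_z\otimes K_z$ and $g(z,y)=h-\lambda_z\Gamma_z(y)$. Split $\zeta$ into $(\zeta_1,\zeta_2)$, and obtain $(\omega_t,K_t)$ from Lemma S1 using $\zeta_2$. Put

$$A=\{\zeta_1\le1/2+c(e-\bar e)/(2\kappa)\}.$$

Then $\mathrm{pr}(A\mid X,K)=1/2$ and $\mathrm{pr}(A,Z=1\mid X,K)=(\bar e+c)/2$. Hence $(1_A,Z)\perp(K,\zeta_2)\mid X$.

On $A$, reweight the covariates by $\omega_t$ and replace $K$ by $K_t$. Leave $e$ unchanged, and change nothing outside $A$. By (S5), the joint law of $X$, $Z$ and the prognostic score is unchanged. By (S6), the score is $1_Ag$. Since $g\in\mathcal T$ by (a) and (c), it follows that $(e-\bar e)g/\kappa\in\mathcal T$.

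Finally,

$$\varphi_{\rm bal}-\varphi_{\rm or}-\frac{e-\bar e}{\kappa}\,g=\Big(H-\frac{e-\bar e}{\kappa}\Big)h+(e-\bar e)\Big(\frac{\lambda_Z}{\kappa}-\frac1{v\,e_Z}\Big)\Gamma_Z .$$

Given $(X,K)$, the first term on the right is orthogonal to both $1$ and $Z-\bar e$, so it is of type (b). By the definition of $\lambda_z$, the second is a sum over $z$ of terms of type (c). By (a) and (c), $\varphi_{\rm or}-(\bar Q_1-\bar Q_0-\tau)$ also belongs to $\mathcal T$. The remaining bounded function of $X$ is added by multiplying the density by $1+t(\bar Q_1-\bar Q_0-\tau)$. Thus $\varphi_{\rm bal}$ is a limit of mean scores.

### S3.5 The collapsibility model

We first need a closure property. Its first part is a familiar argument for sum spaces (cf. Rüschendorf and Thomsen, 1993).

**Lemma S2.** *Let $G_n\in\mathcal G_{\rm col}$, with $G_n\to G$ and $\nabla_zG_n\to\Gamma_z$ in $L^1$, where $y\sim K_z$. For almost every $x$ there are finite measurable functions $a_z$ and $b_z$ such that*

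$$\Gamma_z=b_z(y)-a_z(K),\qquad G=a_0(K)+a_1(K).$$

*If $G$, $\Gamma_0$ and $\Gamma_1$ are square integrable, they are also the $L^2$ limits of such a sequence.*

*Proof.* Pass to an almost everywhere convergent subsequence and fix $x$. Write $G_n=K_0b_{0n}+K_1b_{1n}$. Since the densities are positive, for almost every $K$ the differences $b_{zn}(y)-K_zb_{zn}$ converge for $\nu$-almost every $y$, and $G_n(K)$ converges. Choose one such $K^\circ$ and put $c_{zn}=K_z^\circ b_{zn}$. Then $b_{zn}-c_{zn}$ and $K_zb_{zn}-c_{zn}$ converge almost everywhere, and $c_{0n}+c_{1n}$ converges. Absorbing the last limit into $a_1$ and $b_1$ gives the representation.

Let $T_M$ denote truncation to $[-M,M]$. Then

$$|T_Ma_0+T_Ma_1|\le|G|,\qquad|T_Mb_z-T_Ma_z|\le|\Gamma_z|.$$

Put $G^M=\sum_zK_zT_Mb_z=\sum_zT_Ma_z+\sum_zK_z(T_Mb_z-T_Ma_z)$. Since $K_z\Gamma_z=0$, dominated convergence gives $G^M\to G$ and $\nabla_zG^M\to\Gamma_z$ in conditional $L^2$. Centering is harmless because $\bar G=0$. Now apply Fact S1. $\square$

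We claim that bounded functions are dense in $\Lambda_{\rm col}^\perp\subset L^2(\tilde O)$. Let $\psi\in L^2(\tilde O)$ be orthogonal to every bounded member of that space. By the Hahn–Banach theorem, $\psi$ is an $L^1$ limit of functions (S1) with $G_n\in\mathcal G_{\rm col}$.

The first term of (S1) is its conditional mean given $(X,W,Z)$. The two terms therefore converge separately in $L^1$ to square-integrable limits. Since $|Z-\bar e|\ge c$ and $E(|e-\bar e|\mid X,K)\ge\kappa\ge c$, the same is true of $G_n$ and $\nabla_zG_n$. Lemma S2 gives $\psi\in\Lambda_{\rm col}$, which proves the claim.

It now suffices to realize any bounded, mean-zero $g\in\Lambda_{\rm col}^\perp$ as a mean score. Write $g=g_0+\alpha+\gamma$, where $g_0=E(g\mid X,Z)$ and $g_0+\alpha=E(g\mid X,W,Z)$. With $A=\{\zeta\le1/2\}$, set

$$dP_t/dP=(1+tg_0)(1+2t1_A\alpha)(1+2t1_{A^c}\gamma).$$

The mean score is $g$. Let $G=K_zb$, and let $G_t$ be its value under $P_t$. The last two perturbations have disjoint supports, so exactly

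$$E_t(G_t\mid X,Z)=\bar G+tE\{\alpha G+\langle\gamma,\nabla_zG\rangle_z\mid X,Z\}.$$

By (S1) and $E(G\mid X,Z)=\bar G$, the difference between the values at $Z=1$ and $Z=0$ is

$$(t/v)\,E\big[g\,D\{(e-\bar e)(G-\bar G)\}\mid X\big]=0 .$$

Thus $P_t\in\mathcal M_{\rm col}$. This completes the proof of Theorem 1. $\square$

## S4 The proof of Theorem 2

The first inequality follows from $\varphi_W\in\varphi_X+\Lambda_{\rm col}$. Under balance, the three terms on the right of (S2) are orthogonal, and $E(H^2\mid X,K)=1/v$. This gives (3). At $G=sm$, the objective in (3) equals $(1-s)^2\Delta_X+s^2\Delta_W$. Minimizing over $s$ gives (4).

Under independence, (S3) gives

$$\Sigma_{\rm ind}=\Sigma_{\rm or}+\inf_{F\in\mathcal F_{\rm ind}}E(Hm-DF)^2.\tag{S11}$$

Also $\Sigma_{\rm ind}\le\Sigma_{\rm bal}$, because $\mathcal F_{\rm bal}\subset\mathcal F_{\rm ind}$.

For the last bound we use overlap weights (Li et al., 2018) within levels of $X$. Put $\rho=E\{e(1-e)\mid X\}$, $\bar\tau=\bar Q_1-\bar Q_0$ and $\delta=Q_1-Q_0-\bar\tau$. Then

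$$\varphi_W+D\big[\{e(1-e)/\rho-1\}\delta\big]=\bar\tau-\tau+\frac{(Z-e)^2\delta+(Z-e)(Y-Q_Z)}{\rho}.$$

Let $\sigma_z^2$ be the variance of $K_z$. Since $(Z,e)\perp K\mid X$ and $E\{(Z-e)^4\mid X\}\le\rho$, the variance of this expression is at most

$$\mathrm{var}(\bar\tau)+E\{(\delta^2+\sigma_0^2+\sigma_1^2)/\rho\}\le\Sigma_{\rm or}/\rho_0.\qquad\square$$

## S5 The proof of Theorem 3

*Part 1.* If $\Sigma_{\rm col}=\Sigma_{\rm or}$, then (3) gives $G_n\in\mathcal G_{\rm col}$ with $G_n\to m$ and $\nabla_zG_n\to0$. Lemma S2 gives $b_z(y)=a_z(K)$ almost everywhere for the product measure. Each $a_z$ is therefore constant given $x$, and $m=\bar m=0$. The converse follows by taking $G=0$.

*Part 2.* The criterion for $\Sigma_{\rm bal}$ follows from (3), since the $\lambda_z$ are bounded above and away from zero. Under independence, flatness gives $\Sigma_{\rm ind}=\Sigma_{\rm or}$ by (5).

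Conversely, suppose that $DF_n\to Hm$ in (S11). Conditioning on $(X,W)$ gives $F_n\to(e-\bar e)m/v$. Subtracting the conditional mean given $(X,W,Z)$ gives $\nabla_zF_n\to0$. Let $\mu_X$ be the law of $e$ given $X$. Here $\kappa$ depends only on $X$, and

$$G_n=\frac v\kappa\int(s-\bar e)F_n(X,s,K)\,\mu_X(ds)$$

belongs to $\mathcal G_{\rm bal}$. By the Cauchy–Schwarz inequality, $G_n\to m$ and $\nabla_zG_n\to0$.

*Part 3.* Fix $x$ and $\varepsilon>0$. The finite measure $\mu(B)=E\{1(m\in B)\sum_z\|\nabla_zm\|_z^2\mid x\}$ is singular. Choose a compact Lebesgue-null set $B$ with $\mu(B^c)<\varepsilon$. Choose $\chi\in C^1$ with $\chi(0)=0$, $0\le\chi'\le1$, $\chi'=0$ on $B$ and $\int(1-\chi')<\varepsilon$. Then

$$|\chi(m)-m|\le\varepsilon,\qquad\sum_zE\{\|\nabla_z\chi(m)\|_z^2\mid x\}<\varepsilon .$$

Centering and Fact S1 show that $m$ is flat.

*Part 4.* On the ball, the chain rule and the Cauchy–Schwarz inequality give

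$$|\partial_sG\{K(x,s)\}|\le C_x\sum_z\|\nabla_zG\|_z .$$

If $m$ were flat, then along a subsequence and for almost every such $x$, we would have $G_n\to m$ and $\partial_sG_n\to0$ in $L^2$ of the ball. Poincaré's inequality would make $m$ constant there, a contradiction. $\square$

## S6 The verification of Example 1

Here $m=S$, $v=1/4$ and $\lambda_0=\lambda_1=2\eta$. For smooth $G$, the function $\chi(s)=G\{K(s)\}$ has bounded continuous derivative $\chi'=\sum_z\langle\nabla_zG,y-Q_z\rangle_z$. Hence $\eta\chi'^2\le2\eta\sum_z\|\nabla_zG\|_z^2$. For a given $\chi$, equality holds at $G=\chi\{(Q_0+Q_1-\tau)/2\}$. Centering cannot increase the objective, so (3) gives (6).

The best linear $\chi$ has slope $\sigma^2/(\sigma^2+\eta)$ and yields $\Sigma_{\rm av}$. It minimizes (6) exactly when $E\{S\psi(S)\}=\sigma^2E\psi'(S)$ for every $C^1$ function $\psi$ with bounded derivative. This is Stein's characterization of $N(0,\sigma^2)$.

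Now let $S=\pm\sigma$ with equal probability. Theorem 3 gives $\Sigma_{\rm bal}=4$.

* Let $\sigma\to\infty$ with $\eta$ fixed. For $G=\sigma K_0(\mathrm{sign})$, the normal tail bound shows that the objective in (3) tends to zero. Thus $\Sigma_{\rm av}/\Sigma_{\rm col}\to1+\eta$.
* Let $\eta\to\infty$ with $\sigma$ fixed. Every linear $G$ satisfies
$$|G\{K(\sigma)\}-G\{K(-\sigma)\}|\le\{\exp(4\sigma^2)-1\}^{1/2}\sum_z\|\nabla_zG\|_z .$$
A bounded objective in (3) therefore forces $G\to0$, and $\Sigma_{\rm col}/\Sigma_{\rm bal}\to1+\sigma^2$.

Finally, let $S$ be normal, and let $e$ equal $\delta$, $1/2$ and $1-\delta$ with probabilities $1/4$, $1/2$ and $1/4$. Then (5) gives $\Sigma_{\rm ind}\le32$, whereas $\Sigma_{\rm bal}=\Sigma_{\rm av}\to\infty$ as $\sigma\to\infty$ and $\delta\to0$. $\square$

## S7 The proof of Theorem 4

We may assume that $\varepsilon<1/4$. Put $r_n=n^{-1/4-\varepsilon}$, and let $C$ denote constants.

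The coordinates of $\hat\Psi$ are bounded by $CJ$, and their $L^2$ errors are uniformly $O_p(J^Cr_n)$. By Lemma 1, their means given the training fold are uniformly $O_p(J^Cr_n^2)$. Chebyshev's inequality on each fold and a union bound give

$$\hat\beta^{\rm T}\mathbb P_n(\hat\Psi-\Psi)=O_p\{J^C(r_n^2+r_nn^{-1/2})\}=o_p(n^{-1/2}).$$

The product formula for the DR bias gives, in the same way, $\hat\tau_X-\tau=\mathbb P_n\varphi_X+o_p(n^{-1/2})$.

Let $q(\beta)=E(\varphi_X-\beta^{\rm T}\Psi)^2$, and let $\beta_J$ minimize $q$ on $\|\beta\|_1\le J$. The sample variance of $\hat\varphi$ tends to $\Sigma_X$ in probability and does not involve $\beta$. By the same bounds, the remaining terms of the sample criterion differ from those of $q$ by $O_p(J^Cr_n)$, uniformly on the ball. Convexity of the ball then gives

$$\|(\hat\beta-\beta_J)^{\rm T}\Psi\|_{L^2(P)}^2\le q(\hat\beta)-q(\beta_J)=O_p(J^Cr_n).$$

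Expansion in an orthonormal basis shows that the supremum of $\sqrt n|\mathbb P_n\psi|$ over the unit ball of the span of $\Psi$ is $O_p(J^{1/2})$. Hence $(\hat\beta-\beta_J)^{\rm T}\mathbb P_n\Psi=o_p(n^{-1/2})$.

By Section S1.1, $q(\beta_J)\to\Sigma_\bullet$, and so $\beta_J^{\rm T}\Psi\to\varphi_X-\varphi_\bullet$ in $L^2(P)$. Therefore

$$\hat\beta^{\rm T}\mathbb P_n\hat\Psi=\mathbb P_n(\varphi_X-\varphi_\bullet)+o_p(n^{-1/2}).$$

The truncation is inactive with probability tending to one, which proves the expansion. Uniform convergence of the criterion gives $\hat\Sigma\to\Sigma_\bullet$. Regularity follows from Le Cam's third lemma and Section S3.1. $\square$
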